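# Hypercube Representations of Inequality Constraints and Bounded-Degree Evidence in Lifted Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lifted inference manipulates large sets of tuples, and its cost depends on how they are stored. Singla, Nath, and Domingos (2014) store them as disjoint unions of hypercubes, built by top-down splitting and optionally allowed a few errors each. They observe that hypercubes can be far more compact than equality and inequality constraints. We ask the converse question: how many hypercubes does a constraint need? Fix a conjunction of not-all-equal constraints on $d$ variables, over $n$ constants. The optimal number is $\Theta(n^\nu)$, where $\nu$ is the matching number of the constraint hypergraph. The best top-down construction, before merging, uses $\Theta(n^\nu\log^\kappa n)$, for an explicit integer $\kappa$ that can be arbitrarily large. If all constraints have arity $r$, a partition of the tuple space with at most $t$ errors per hypercube, $1\le t\le n^{d-r+1}$, has optimal size $\min\{n^\nu,(n^d/t)^{1/r},n^{d-r+1}/t\}$ up to logarithmic factors. The first two results extend, instance by instance, to joins of complements of bounded-degree relations. For a fixed model with clauses and predicates on at most $d$ variables, and bounded-degree evidence, the lifted network after any fixed number of refinement iterations fits in $O(n^{\lfloor d/2\rfloor})$ hypercubes. This is tight in the worst case.

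## 1 Introduction

First-order probabilistic models describe very large graphical models in a few formulas. Lifted inference tries to preserve this economy by working with groups of atoms and clauses that behave identically (Poole 2003; Singla and Domingos 2008). Having few groups is not enough, however. Each group is a set of tuples of constants, and it must be stored without listing its members.

Singla, Nath, and Domingos (2014) compare three ways of doing so. The *extensional* representation lists the tuples. The *resolution-like* representation uses equality and inequality constraints. The *hypercube* representation uses disjoint unions of Cartesian products. They construct hypercubes by recursive splitting followed by merging, and obtain an approximate algorithm by tolerating a bounded number of wrong tuples in each one. They note that hypercubes can be exponentially more compact than either alternative.

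The cost in the other direction does not seem to have been studied, although it arises routinely. A single constraint $x\ne y$ already takes $n$ hypercubes. When an evidence predicate such as `Friends` is sparse, its false groundings form a similar relation, and lifted network construction joins several such relations at once.

In this paper, we determine what these joins cost. For every fixed conjunction of not-all-equal constraints, we find the order of the smallest hypercube representation (Theorem 1). We then find the order of the smallest one obtainable by splitting, including the power of the logarithm (Theorem 2). For example, "$x,y,z$ are distinct" has a representation of size $O(n)$, but every splitting rule produces $\Omega(n\log n)$ hypercubes. For constraints of equal arity, we determine the benefit of noise tolerance up to logarithmic factors (Theorem 3). On four distinct variables, allowing $t\le n^2$ errors per hypercube saves a factor of about $\sqrt t$. Finally, we treat bounded-degree evidence (Theorem 4) and bound the size of an entire early-stopped network on such evidence (Theorem 5).

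## 2 Related Work

Kisyński and Poole (2009) study constraint processing in lifted inference, and Taghipour et al. (2012) allow arbitrary constraints in lifted variable elimination. These works propose and compare particular procedures. Our lower bounds apply to every hypercube decomposition, or to every splitting rule.

The closest combinatorial result is Alon's (1986) extension of the Graham–Pollak theorem. For fixed $d$, partitioning the $d$-subsets of an $n$-set into complete $d$-partite hypergraphs takes $\Theta(n^{\lfloor d/2\rfloor})$ parts. Leader, Milićević, and Tan (2018) improve the constant for even $d\ge4$, and Alon and Gutner (2009) prove a lower bound of the same order for perfectly balanced hash families. These results correspond to the case of Theorem 1 in which all variables must differ, and we do not claim that case as new. Our construction generalizes the standard one, which fixes every second element of a sorted set.

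Abo Khamis et al. (2019) study the same relations as we do. They reduce negated bounded-degree relations to not-all-equal constraints, and cover any fixed conjunction of these by $O(\log n)$ *overlapping* products. Section 6 follows their idea of reduction, in a form that preserves disjointness. Lifted belief propagation counts tuples and therefore uses disjoint products, for which the answer is polynomial in $n$.

A top-down construction is a deterministic number-in-hand communication protocol with one player per variable (see Draisma, Kushilevitz, and Weinreb 2011). Protocols can be superpolynomially larger than partitions for specially built functions (Göös, Pitassi, and Watson 2018). Our gaps are smaller, but we determine them to within constants for every relation in the class. We use the rank bound of Mehlhorn and Schmidt (1982), but it cannot detect these gaps. For them we adapt the volume argument for searching with lies (Berlekamp 1964; Rivest et al. 1980). Lemma 3 is a tensor version of the known fact that a low-rank matrix with nonzero diagonal is dense (see Golovnev, Regev, and Weinstein 2018).

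## 3 Lifted Network Construction

A *Markov logic network* (MLN) is a set of weighted first-order clauses. We take the clauses to be free of functions and constants, and ground them over the constants $[n]=\{1,\dots,n\}$. Evidence makes each ground atom true, false or unknown.

*Lifted network construction* (LNC; Singla and Domingos 2008) begins with one *supernode* for each predicate and truth value. Each iteration has two steps. The join step groups the groundings of each clause into *superfeatures*, according to the supernodes containing their atoms. The project step splits each supernode according to how many groundings in each superfeature contain a given atom. *Early stopping* halts after a fixed number of iterations. Supernodes and superfeatures are both sets of tuples of constants.

## 4 Hypercubes and Constraints

Let $V$ be a set of $d$ variables. A *hypercube* is a product $\prod_{v\in V}A_v$ of nonempty sets, called its *sides*. A relation $R$ is a subset of an ambient hypercube, whose tuples are *true* if they lie in $R$ and *false* otherwise. A hypercube is *pure* if all its tuples have the same truth value.

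A *split* divides one side of a hypercube into two parts. A *split tree* starts at the ambient hypercube and splits until all leaves are pure. We use four measures:

- $h(R)$ is the least number of disjoint hypercubes whose union is $R$.
- $\mathrm{td}(R)$ is the least number of true leaves in a split tree. Under any splitting criterion, Algorithm 2 of Singla, Nath, and Domingos (2014) holds at least this many hypercubes before its merging phase.
- $h_t(R)$ is the least size of a partition of the ambient hypercube into hypercubes that each have at most $t$ tuples of the minority truth value. Parts of both majority values are counted.
- $\mathrm{rk}(R)$ is the largest real rank of a 0/1 matrix obtained from $R$ by dividing the variables between rows and columns.

**Lemma 1.**

*(a) $\mathrm{rk}\le h\le\mathrm{td}$, and none of these increases on restriction to a smaller ambient hypercube.*

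*(b) For relations on disjoint sets of variables, $h(R\times R')\le h(R)h(R')$, $\mathrm{rk}(R\times R')\ge\mathrm{rk}(R)\mathrm{rk}(R')$, and $\mathrm{td}(R\times R')=\mathrm{td}(R)\mathrm{td}(R')$.*

*(c) A nonempty $R$ has a split tree with at most $(2d+1)\mathrm{td}(R)$ leaves in total.*

*Proof.* (a) Each hypercube gives a matrix of rank one. Matrices, partitions and trees can all be restricted.

(b) Products of partitions and Kronecker products of matrices give the first two claims. Attaching a tree for $R'$ to each true leaf of a tree for $R$ gives "$\le$" in the third. For "$\ge$", assign to each node $B\times B'$ of a split tree the value $\mathrm{td}(R|_B)\,\mathrm{td}(R'|_{B'})$. A split affects only one factor, so this value is at most the sum of the children's values. It is 1 at true leaves and 0 at false leaves.

(c) Take a tree with $N=\mathrm{td}(R)$ true leaves. Call a node special if it is a true leaf or both its children contain true tuples. There are $2N-1$ special nodes. From the root, or from a child of a special node, a unique path leads to the next special node, and it discards only false tuples. Replace each such path by at most $d$ splits, one per variable. This leaves at most $d(2N-1)$ false leaves. □

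A *constraint hypergraph* $H=(V,E)$ has edges $e\subseteq V$ of size at least two. It defines
$$R_H(n)=\{x\in[n]^V:\ x\text{ is not constant on any }e\in E\}.$$
Edges of size two are ordinary inequalities. The hypergraph $H[S]$ consists of the variables in $S$ and the edges contained in $S$. The *matching number* $\nu(H)$ is the largest number of pairwise disjoint edges. The *cover number* $\tau(H)$ is the least number of variables meeting every edge. We call $H$ *intersecting* if $\nu(H)=1$.

Suppose that $V$ is partitioned into sets $V_i$, and that the variables of $V_i$ are confined to a set $I_i$, with the $I_i$ pairwise disjoint. An edge meeting two parts cannot be constant, so $R_H(n)$ restricts to
$$\prod_i R_{H[V_i]}(|I_i|).\tag{1}$$
We can always choose the $I_i$ to have size $\lfloor n/d\rfloor$.

Logarithms are in base two. Implied constants depend only on $H$, except where further fixed parameters are named.

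## 5 The Cost of Constraints

### Exact Hypercubes

To build a small partition, we sweep through the constants in order and make a cut whenever the variables seen since the last cut contain an edge. Each cut uses up a new edge, so there are few cuts. Recording them turns out to determine the truth value.

**Theorem 1.** *Let $\nu=\nu(H)$ and $R=R_H(n)$. For $n\ge2d$,*
$$\lfloor n/d\rfloor^{\nu}\le\mathrm{rk}(R)\le h(R)\le h_0(R)\le\sum_{j=0}^{\nu}\binom nj(2j+1)^d.$$
*The upper bound holds for all $n\ge1$. In particular, $h(R)=\Theta(n^\nu)$.*

*Proof.* Given a tuple $x$, set $c_0=0$. Let $c_i$ be the least $c\in[n]$ such that $\{v:c_{i-1}<x_v\le c\}$ contains an edge, and stop when there is no such $c$. These sets of variables are disjoint, so the number $j$ of cuts is at most $\nu$.

The cuts divide $[n]$ into $j$ single points and $j+1$ possibly empty gaps. Let $B(x)$ be the hypercube that confines each variable $v$ to the point or gap containing $x_v$. For every $y\in B(x)$, the variables with values in $(c_{i-1},c_i]$ contain an edge, and those with values in any one gap do not. Hence $y$ has the same cuts as $x$, and $B(y)=B(x)$. The hypercubes $B(x)$ therefore partition $[n]^V$, and their number is at most the stated sum. An edge is constant exactly when all its variables sit at one cut, so each hypercube is pure.

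For the lower bound, take $\nu$ disjoint edges, each minimal under inclusion. Apply (1) with these edges and the remaining single variables as parts, and with $s=\lfloor n/d\rfloor\ge2$ values per part. In the factor for an edge, let one variable index the rows, and keep the columns in which all the other variables agree. This submatrix is the all-ones matrix minus the identity, $J-I$, which has rank $s$. Lemma 1(a,b) completes the proof. □

When $H$ is a complete graph, each gap holds at most one variable. The entire pattern of equalities is then constant on each $B(x)$. We use this in Section 6.

### Top-Down Construction

The sweep need not be realizable by splits. To measure the difference, define
$$\kappa(H)=\max\sum_{i=1}^{\nu(H)}\bigl(\tau(H[V_i])-1\bigr),$$
where the maximum is over $\nu(H)$ disjoint sets $V_i\subseteq V$, each containing an edge. Each $H[V_i]$ is necessarily intersecting. If $H$ has no edges, then $\nu=\kappa=0$.

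The intersecting case is the main step. It resembles a search game in which each constant has $\tau$ lives. A split costs a constant at most one life, and costs it nothing in one of the two children. At a pure leaf, only a bounded number of constants can remain alive.

**Lemma 2.** *If $H$ is intersecting with cover number $\tau$, then $\mathrm{td}(R_H(n))=\Theta(n\log^{\tau-1}n)$.*

*Proof.* *Upper bound.* By Lemma 1(a), we may take $n$ to be a power of two. Put $\Lambda=1+\log n$. We prove the bound $O(n\Lambda^{\tau-1})$ by induction on $\tau$.

Fix a cover $C$ of size $\tau$. While all variables of $C$ lie in one dyadic interval of length at least two, split each of them between its two halves. This process ends in one of two ways.

First, all variables of $C$ may reach a single value $a$. Split every other variable according to whether it equals $a$. A constant edge meets $C$ and so has value $a$. The resulting hypercubes are therefore pure. This case contributes $O(n)$ leaves, and it is the only case when $\tau=1$.

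Second, $C$ may be divided between the halves $I_0,I_1$ of an interval of length $\ell$. Split every other variable into $I_0$, $I_1$ and the rest. Let $S_b$ be the set of variables confined to $I_b$. Every constant edge meets $C$, so it lies in $S_0$ or in $S_1$. Since $H$ is intersecting, at most one $S_b$ contains an edge, and $H[S_b]$ is covered by the proper subset $C\cap S_b$ of $C$. By induction, $O(\ell\Lambda^{\tau-2})$ true leaves suffice. There are $n/\ell$ intervals of each of $\log n$ lengths, so the total is $O(n\Lambda^{\tau-1})$.

*Lower bound.* Fix a split tree. At a node $B=\prod A_v$, define the *life* of a constant $a$ to be
$$\lambda_B(a)=\tau\bigl(H[\{v:a\in A_v\}]\bigr).$$
Call $a$ *alive* if $\lambda_B(a)\ge1$, that is, if some edge can take the constant value $a$. No constant is alive at a true leaf.

At most $d^2$ constants are alive at a false leaf. To see this, assign arbitrary values to the variables with $|A_v|<d$. Then give each other variable a value not used so far. The resulting tuple is false, so some edge $e$ is constant on it, and every $v\in e$ has $|A_v|<d$. Every edge meets $e$, so every living constant belongs to $\bigcup_{v\in e}A_v$.

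Write $y_+=\max(y,0)$. Define $\psi_0(s)=s$ and, for $j\ge1$,
$$\psi_j(s)=\frac{s}{j!}\Bigl(\log\frac{s}{d^2}-j\Bigr)_+^{\,j},\qquad\psi_j(0)=0.$$
Each $\psi_j$ is convex, since it has the form $s\,g(\log s)$ with $g$ convex and nondecreasing.

We claim that if $X$ is a set of $s$ constants, each with life at least $j+1$ at a node $B$, then there are at least $\psi_j(s)$ pairs consisting of a leaf below $B$ and a member of $X$ alive there. We use induction from the leaves, for all $j$ at once. At a leaf, $s\le d^2$, so $\psi_j(s)\le s$ and the claim holds.

Suppose $B$ splits $A_v$ into $A'$ and $A''$. Let $X'=X\setminus A''$ and $X''=X\cap A''$, with sizes $s'$ and $s''$. Members of $X'$ keep their life in the first child and lose at most one in the second. The reverse holds for $X''$. For $j=0$, this gives at least $s'+s''=s$ pairs. For $j\ge1$, put $y=\log(s/d^2)-j$. By induction and convexity, the number of pairs is at least
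$$
\begin{aligned}
\psi_j(s')+\psi_j(s'')+\psi_{j-1}(s')+\psi_{j-1}(s'')
&\ge2\psi_j(s/2)+2\psi_{j-1}(s/2)\\
&=s\left[\frac{(y-1)_+^j}{j!}+\frac{y_+^{j-1}}{(j-1)!}\right]\ge\frac{s\,y_+^j}{j!}.
\end{aligned}
$$
Here $y_+^0=1$, and the last step bounds the increase of $y_+^j/j!$ over $[y-1,y]$ by its largest slope. This proves the claim.

At the root, all $n$ constants have life $\tau$. The tree therefore has at least $\psi_{\tau-1}(n)/d^2$ leaves, and Lemma 1(c) gives the result. □

**Theorem 2.** *For every fixed $H$,*
$$\mathrm{td}(R_H(n))=\Theta\bigl(n^{\nu(H)}\log^{\kappa(H)}n\bigr).$$

*Proof.* For the lower bound, apply (1) to sets $V_i$ attaining $\kappa$, with the remaining variables as singleton parts. Then use Lemmas 1(a,b) and 2.

For the upper bound, let $n$ be a power of two and use induction on $|V|$. The case $\nu=0$ is trivial, and $\nu=1$ is Lemma 2. Let $\nu\ge2$ and write $T_S(n)=\mathrm{td}(R_{H[S]}(n))$. Splitting every variable between the two halves of $[n]$ gives
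$$T_V(n)\le2T_V(n/2)+\sum_{\emptyset\ne S\subsetneq V}T_S(n/2)\,T_{V\setminus S}(n/2).$$
We have $\nu(H[S])+\nu(H[V\setminus S])\le\nu$. If equality holds, then $\kappa(H[S])+\kappa(H[V\setminus S])\le\kappa$ by definition. In either case, each term of the sum is $O(n^\nu\Lambda^\kappa)$ by induction. Unrolling the recurrence multiplies this by at most $\sum_{i\ge0}2^{i(1-\nu)}\le2$. □

Intuitively, each logarithm counts the scales at which two variables of a cover may first separate. The edges of an intersecting graph form a star or a triangle. For ordinary inequalities, $\kappa$ is therefore the largest number of triangles in a vertex-disjoint family of $\nu$ edges and triangles. With larger arities, the gap is unbounded even when $h$ is linear: the $(j+1)$-subsets of $2j+1$ variables have $\nu=1$ and $\kappa=j$.

Equalities are easily added. Suppose a satisfiable conjunction also has $c$ equality classes of size at least two, and let $H'$ be induced on the variables outside them. Then $h$ and $\mathrm{td}$ are $\Theta(n^c)$ times their values for $H'$. For the upper bound, fix the value of each class and split each other variable by which fixed value it takes, if any. Only induced subhypergraphs of $H'$ remain. For the lower bound, disjoint domains give a product of $R_{H'}(\lfloor n/d\rfloor)$ and $c$ diagonal relations, each of rank $\lfloor n/d\rfloor$.

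### Noise-Tolerant Hypercubes

We now assume that all edges have the same size $r$. Low-rank arrays can approximate $R_H(n)$ well, by truncating inclusion–exclusion. Disjoint unions of hypercubes are more restricted, and we will show that their errors contain a large diagonal. The next lemma turns such a diagonal into many errors. Recall that the *tensor rank* of an array is the least number of outer products of vectors that sum to it.

**Lemma 3.** *Let $Q$ be a real array indexed by $[K]^r$, of tensor rank at most $\rho$, with $Q(i,\dots,i)\ne0$ for all $i$. Then $Q$ has at least $K^r/\bigl(2(2r\rho)^{r-1}\bigr)$ nonzero entries.*

*Proof.* Write $Q(i_1,\dots,i_r)=f(u^1_{i_1},\dots,u^r_{i_r})$, with $f$ multilinear and all vectors in $\mathbb R^\rho$. Draw an index $i$ and, for each $j=2,\dots,r$, a list of $p=2r\rho$ indices, all uniformly and independently.

Among $p+1$ vectors in $\mathbb R^\rho$, at most $\rho$ lie outside the span of the others. By exchangeability, $u^j_i$ lies outside the span of the vectors $u^j_{i'}$, for $i'$ in list $j$, with probability at most $\rho/(p+1)$. So with probability at least $1/2$, it lies in that span for every $j\ge2$.

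In that event, expanding $Q(i,\dots,i)\ne0$ by multilinearity shows that some $Q(i,i_2,\dots,i_r)$, with each $i_j$ in list $j$, is nonzero. There are $p^{r-1}$ such entries, each uniformly distributed. A union bound finishes the proof. □

For upper bounds, we need to spread errors among hypercubes.

**Lemma 4.** *For $t\ge1$, a hypercube with $w$ marked tuples can be partitioned into at most $1+3dw/t$ hypercubes, each with at most $t$ marked tuples.*

*Proof.* Assume $w>t$ and order the variables. Call an assignment to an initial segment of them *heavy* if more than $t$ marked tuples extend it. The empty assignment is heavy, and no full assignment is.

For a heavy assignment with $w'$ marked extensions, consider the values of the next variable that make it cease to be heavy. Divide them into as few groups as possible, each with at most $t$ marked extensions. Any two groups together have more than $t$, so there are at most $2w'/t+1\le3w'/t$ groups. Each group defines a hypercube, with the later variables unrestricted, and these hypercubes partition the original one. The numbers $w'$ sum to at most $w$ for each of the $d$ segment lengths. □

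**Theorem 3.** *Let $H$ have at least one edge, with all edges of size $r$. Let $\nu=\nu(H)$ and $n\ge2d$.*

*(a) Any union of $N\le\lfloor n/d\rfloor^\nu/2$ disjoint hypercubes differs from $R_H(n)$ in $\Omega\bigl(n^d/\max(n,N)^{r-1}\bigr)$ tuples.*

*(b) For $1\le t\le n^{d-r+1}$, put*
$$\Phi=\min\bigl\{n^\nu,\ (n^d/t)^{1/r},\ n^{d-r+1}/t\bigr\}.$$
*Then $h_t(R_H(n))=\Omega(\Phi)$ and $h_t(R_H(n))=O(\Phi\log^{d-1}n)$, uniformly in $t$.*

*Proof.* (a) Put $s=\lfloor n/d\rfloor$, and let $m\ge1$ be least with $N\le s^m/2$. Then $m\le\nu$. Apply (1) to $m$ disjoint edges and the remaining single variables. Fix those single variables so as to minimize the number $w$ of errors that remain. The total number of errors is at least $ws^{d-mr}$.

Identify each edge's domain with $[s]$, and let $y_j\in[s]^m$ collect the $j$th variables of the $m$ edges. The restricted relation has indicator
$$T(y_1,\dots,y_r)=\prod_{i=1}^m(1-z_i),\qquad z_i=\mathbf 1[y_{1i}=\dots=y_{ri}].$$
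Let $M$ be the indicator of the restricted union. It has tensor rank at most $N$.

The matrix $T(y,y',\dots,y')$ is $(J-I)^{\otimes m}$, of rank $s^m$. The corresponding matrix for $M$ has rank at most $N$. Hence
$$w\ge s^m-N\ge s^m/2.\tag{2}$$
For $m=1$, this gives $\Omega(n^{d-r+1})$ errors in total, as required.

Now let $m\ge2$, and define
$$P=T-(-1)^m\prod_i z_i,\qquad Q=M-P.$$
Every monomial of $P$ has fewer than $m$ factors $z_i$, so it has tensor rank at most $s^{m-1}$. By minimality of $m$, we have $s^{m-1}<2N$. Thus $Q$ has tensor rank $O(N)$.

Off the diagonal $y_1=\dots=y_r$, we have $P=T$, so the nonzero entries of $Q$ there are errors. By (2), $Q$ has at most $w+s^m\le3w$ nonzero entries.

We next find many nonzero entries with distinct indices in every position. If $M(y,\dots,y)=0$, select the entry $(y,\dots,y)$, where $Q=\pm1$. Every other $y$ belongs to exactly one set
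$$Y_B=\{y:(y,\dots,y)\in B\},$$
where $B$ is a hypercube of the union. Each $Y_B$ is a product of $m$ sets.

If $|Y_B|\ge2$, choose a factor of size at least two and permute it without fixed points. This defines a permutation $\pi$ of $Y_B$ that changes exactly one coordinate. For $y\in Y_B$, select the entry $(\pi(y),y,\dots,y)$. It lies in $B$ and is off the diagonal. Since $m\ge2$, some $z_i$ still equals 1 there. So $M=1$, $P=T=0$ and $Q=1$.

At most $N$ points lie in sets $Y_B$ of size one. We have therefore selected $K\ge s^m/2$ nonzero entries, with distinct indices in each of the $r$ positions. They form the diagonal of a $K\times\dots\times K$ subarray. Lemma 3 gives $3w=\Omega(s^{mr}/N^{r-1})$, which proves (a).

(b) *Lower bound.* Take a partition with $N$ parts and tolerance $t$. Its majority-true parts misclassify at most $Nt$ tuples. Either $N>s^\nu/2$, or (a) gives $Nt=\Omega(n^d/\max(n,N)^{r-1})$. In the latter case, $N=\Omega(n^{d-r+1}/t)$ if $N\le n$, and $N=\Omega((n^d/t)^{1/r})$ otherwise.

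*Upper bound.* Theorem 1 achieves the first term of $\Phi$. There are at most $|E|n^{d-r+1}$ false tuples, so marking them and applying Lemma 4 achieves the third.

For the second term, enlarge $n$ to a power of two; restricting the partition afterwards preserves the tolerance. We grow a tree in which each node divides the variables into groups, confined to pairwise disjoint dyadic intervals. Initially there is one group, with interval $[n]$. A group is *active* if it contains an edge and its interval has length at least two. A node with no active group is pure. Otherwise, one *step* chooses an active group and splits all its variables between the two halves of its interval. We stop after $L$ steps.

A step has at most $2^d$ outcomes. Exactly two keep the group together. Every other outcome increases the number of groups, which can happen at most $d-1$ times on a path. The tree therefore has $O(L^{d-1}2^L)$ leaves.

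For a uniformly random tuple, each step keeps its group together with conditional probability at most $2^{1-r}$. The probability that all $L$ steps are executed is thus at most
$$\sum_{j\le d-1}\binom Lj2^{-(r-1)(L-j)}=O\bigl(L^{d-1}2^{-(r-1)L}\bigr).$$
Mark all tuples in impure leaves and apply Lemma 4 to each such leaf. The resulting partition has tolerance $t$ and size
$$O\Bigl(L^{d-1}\bigl(2^L+n^d2^{-(r-1)L}/t\bigr)\Bigr).$$
Taking $L=\lceil r^{-1}\log(n^d/t)\rceil$ completes the proof. □

In particular, tolerance saves only a constant factor as long as $t\le n^{d-r\nu}$. Table 1 gives examples.

Table 1: Orders of growth from Theorems 1–3. The last column is the tolerance beyond which the exponent of $h_t$ falls.

| Constraint | Tuples | Optimal | Top-down | Threshold |
|---|---|---|---|---|
| Two variables distinct | $n^2$ | $n$ | $n$ | $1$ |
| Three variables distinct | $n^3$ | $n$ | $n\log n$ | $n$ |
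| Four variables distinct | $n^4$ | $n^2$ | $n^2$ | $1$ |
| Five variables distinct | $n^5$ | $n^2$ | $n^2\log n$ | $n$ |
| Inequalities on a 5-cycle | $n^5$ | $n^2$ | $n^2$ | $n$ |
| Inequalities on two disjoint triangles | $n^6$ | $n^2$ | $n^2\log^2n$ | $n^2$ |
| No line of the Fano plane constant | $n^7$ | $n$ | $n\log^2n$ | $n^4$ |

## 6 Results for Bounded-Degree Evidence

### Reduction to Constraints

Evidence need not be symmetric. When it has bounded degree, however, a bounded number of splits exposes the structure studied above.

Let $\Gamma$ be a graph of bounded degree on the vertex set $V\times[n]$. Color it greedily with $O(1)$ colors, so that distinct vertices within distance $d$ have different colors. Split each variable by color. In each resulting hypercube $\prod A_v$, consider the subgraph induced on the vertices $(v,a)$ with $a\in A_v$.

*Each component of this subgraph has at most one vertex per variable.* Otherwise, take a shortest path joining two distinct vertices of the same variable. All its vertices but the last belong to different variables, so its length is at most $d$. Its ends have the same color, a contradiction.

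Now give each component one of $O(1)$ *labels*, where the label records at least its set of variables. Split each variable again, by the label of the component containing its value. Call the resulting $O(1)$ hypercubes *cells*.

In a cell, let $W_\theta$ be the set of variables with label $\theta$, and let $n_\theta\le n$ be the number of components with that label. Choosing a value for a variable in $W_\theta$ is the same as choosing one of these $n_\theta$ components. Vertices chosen from different components are not adjacent in $\Gamma$.

### Joins

For each edge $e$ of $H$, let $X_e\subseteq[n]^e$ be a set of *exceptions*, such as the true groundings of an evidence predicate. Suppose each variable–value pair occurs in at most $\Delta$ exceptions. An assignment *violates* $e$ if its restriction to $e$ is in $X_e$. Let $R$ be the set of tuples violating no edge. This is the join of the complements of the $X_e$.

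For nonempty $F\subseteq E$, let $m_F$ be the number of assignments to the variables of $F$ that violate every edge of $F$.

**Theorem 4.** *Fix $H$ and $\Delta$. For all $n\ge n_0(H,\Delta)$ and all such exception sets,*
$$h(R)=\Theta\Bigl(\max_{\mathcal M}\prod_{e\in\mathcal M}|X_e|\Bigr),\qquad
\mathrm{td}(R)=\Theta\Bigl(\max_{\{F_i\}}\prod_i m_{F_i}\log^{\tau(F_i)-1}(2+m_{F_i})\Bigr).$$
*Here $\mathcal M$ ranges over matchings, and $\{F_i\}$ ranges over collections of intersecting edge sets on pairwise disjoint sets of variables. Empty products equal 1. The constants depend only on $H$ and $\Delta$.*

*Proof.* Let $\Gamma$ join two variable–value pairs when they occur in a common exception.

*Upper bounds.* Label a component by its variables and the edges it violates. The vertices of an exception are pairwise adjacent, so a violated edge lies within one component. On a cell, $R$ is therefore $\prod_\theta R_{H_\theta}(n_\theta)$, where $H_\theta$ consists of the edges recorded by $\theta$ that lie in $W_\theta$.

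Every nonempty set $F$ of edges of $H_\theta$ has $m_F\ge n_\theta$. The sets $W_\theta$ are disjoint. Theorems 1 and 2 and Lemma 1(b) thus give the stated bounds on each of the $O(1)$ cells.

*Lower bounds.* Fix a collection $\{F_i\}$; for $h$, take each $F_i$ to be a single edge. Discard those with $m_{F_i}<n_0$, which loses at most a constant factor. Each remaining $F_i$ defines a *block* of variables, with a set $Y_i$ of $m_{F_i}$ violating assignments. Each other variable forms its own block, with all $n$ values as its set $Y_i$.

Every one of these assignments is a connected set of at most $d$ vertices of $\Gamma$. Say that two assignments *clash* if they overlap or contain adjacent vertices. Each clashes with at most $D=O(1)$ assignments, itself included.

Process the blocks in increasing order of $|Y_i|$. From each, choose $\lfloor|Y_i|/(dD)\rfloor$ assignments, avoiding all clashes. This is possible because, whenever a new member of $Y_i$ is needed, fewer than $|Y_i|/D$ assignments have been chosen in total.

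By the pigeonhole principle, $n_i=\Omega(|Y_i|)$ of the assignments chosen in block $i$ violate exactly the same edges inside the block. Let $H_i$ be the hypergraph of those edges. For $n_0$ large enough, every $n_i\ge2d$. Restrict each variable to its values in these assignments. A violated edge must take all its values from a single assignment, so $R$ restricts to $\prod_iR_{H_i}(n_i)$.

Singleton blocks have $\mathrm{rk}=\mathrm{td}=1$. Every other $H_i$ contains $F_i$, so its factor has rank $\Omega(n_i)$ by Theorem 1. Moreover, either $H_i$ is intersecting with $\tau(H_i)\ge\tau(F_i)$, or $\nu(H_i)\ge2$. In both cases, Theorem 2 gives $\mathrm{td}=\Omega(n_i\log^{\tau(F_i)-1}n_i)$. Lemma 1(a,b) yields both lower bounds. □

For binary predicates, splitting can therefore lose more than a constant factor on such a join only when the exceptions contain triangles.

### Early Stopping

The same reduction bounds a whole lifted network. Give each predicate a default value: true, false or unknown. Say that the evidence has *degree* at most $\Delta$ if each constant occurs in at most $\Delta$ atoms with a non-default value.

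**Theorem 5.** *Fix $k\ge1$, $\Delta\ge1$, and an MLN whose clauses have at most $d$ variables and whose predicates have arity at most $d$. For evidence of degree at most $\Delta$, all supernodes and superfeatures after $k$ iterations of LNC can be represented with $O(n^{\lfloor d/2\rfloor})$ hypercubes in total. The constant depends on $k$, $\Delta$ and the MLN. For each $d\ge2$, some such MLN and evidence require $\Omega(n^{\lfloor d/2\rfloor})$.*

*Proof.* View the non-default atoms, with their values, as a relational structure. Two constants are adjacent if they share such an atom. The *$\ell$-type* of a tuple is the isomorphism type of the substructure within distance $\ell$ of it, with the tuple distinguished. For fixed $\ell$, there are $O(1)$ types of tuples of length at most $d$.

We use a standard locality lemma (Libkin 2004, Chapter 4). If tuples $\bar a$ and $\bar b$ in one finite structure have the same $(3\ell+1)$-type, then there is a permutation $f$ of the constants such that $(\bar a,c)$ and $(\bar b,f(c))$ have the same $\ell$-type for every $c$.

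For each predicate, the initial supernode of an atom is determined by its 0-type. Suppose supernodes are determined by $\ell$-types. Then so are the superfeatures of each clause. Apply the lemma once for each clause variable outside a given atom. This gives a radius $\ell'$, depending only on $\ell$ and $d$, such that atoms with the same predicate and $\ell'$-type have the same counts. By induction, after $k$ iterations all supernodes and superfeatures are determined by $\ell$-types, for some fixed $\ell$.

Let $V$ be the variables of one clause, or the argument positions of one predicate. Let $\Gamma$ join $(u,a)$ and $(v,b)$ when $u\ne v$ and $a,b$ are at distance at most $2\ell+1$. In the reduction, label each component by its variables and the $\ell$-type of its tuple of constants.

Consider a tuple in a cell. Constants that it takes from different components have disjoint $\ell$-neighborhoods, and no non-default atom meets both neighborhoods. The type of the subtuple taken from any one component is determined by the label and the variables involved. So the $\ell$-type of the tuple depends only on which variables choose the same component.

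Apply the partition of Theorem 1 to the complete graph on each $W_\theta$, and take the product. This pattern of choices is then constant on each hypercube. Their number is $O\bigl(\prod_\theta n_\theta^{\lfloor|W_\theta|/2\rfloor}\bigr)=O(n^{\lfloor d/2\rfloor})$. Summing over cells, clauses and predicates gives the upper bound.

For the lower bound, let $\mathtt{Same}(a,b)$ be true when $a=b$ and false otherwise, and let $\mathtt{P}$ be unknown everywhere. Take the clause
$$\bigvee_{u<v}\mathtt{Same}(x_u,x_v)\ \vee\ \bigvee_v\mathtt P(x_v).$$
Its groundings with $d$ distinct constants form a union of superfeatures. Theorem 1 for the complete graph applies. □

## 7 Conclusion

For fixed conjunctions of not-all-equal constraints, we determined the order of the smallest hypercube representation and of the smallest top-down one. The first is governed by matchings, and the gap between them by covers. Both results extend to joins of complements of bounded-degree relations. For constraints of equal arity, we also determined the effect of noise tolerance up to logarithmic factors. On bounded-degree evidence, an early-stopped network with three-variable clauses has a representation of linear size, although splitting alone cannot always find one.

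These results are asymptotic in the number of constants, and the implied constants can be large. Open questions include removing the logarithmic gap in Theorem 3, treating noise for mixed arities, handling evidence of unbounded degree, and determining how much of the top-down loss the merging phase can recover.
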